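\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\allagents}{\mathcal{N}}
\newcommand{\allrooms}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Rental Harmony in Two Houses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-house rental harmony is the problem of splitting the rents of two houses among their rooms so that as many tenants as possible get a favorite pair of rooms, one in each house, with no room given twice.
With $n$ tenants and $n$ rooms per house, it was known that half of the tenants can be satisfied. One half is also the limit of the usual method, which rounds a balanced fractional assignment.
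This paper considers compensable tenants with continuous demand, a class that includes miserly and quasilinear tenants. It shows that at least $(3n-1)/5$ of them can always be satisfied, and that in some instances at most $(3n+1)/4$ can.
Both bounds extend to arbitrary numbers of tenants and rooms.
In particular, if rooms may stay vacant, then $5n/3-1$ rooms per house suffice to satisfy all $n$ tenants, instead of the previously known $2n-1$, whereas fewer than $3n-1$ rooms in total never guarantee this.
The exact constant between $3/5$ and $3/4$ remains open.
\end{abstract}

\section{The Problem}
\label{sec:intro}
A set $\allagents$ of $N$ tenants wants to rent space in two houses, say a residence and an office building.
House $t\in\{1,2\}$ has a set $\allrooms_t$ of $m_t$ rooms and a total rent $R_t$.
A \emph{price-vector} gives a real price to every room, such that the prices in house $t$ add up to $R_t$.
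A \emph{bundle} consists of one room from each house.
At every price-vector, each tenant has a nonempty set of \emph{best bundles}.
We assume throughout that demand is \emph{continuous}: for each tenant and each bundle, the price-vectors at which this bundle is best form a closed set.

A set of tenants can be \emph{satisfied} if, at some price-vector, they can be given pairwise-disjoint best bundles.
Rooms that are not given to anyone stay vacant, but they still have prices. A satisfied tenant therefore envies no bundle at all, whether it is occupied or not.

With one house, $n$ rooms and $n$ tenants, everybody can be satisfied.
\citet{su1999} proved this for miserly tenants, who take a free room whenever there is one.
\citet{segal2019} showed that the same technique works for the more general compensable tenants of \citet{velez2016}, and pointed out that the multi-house setting can be treated in this generality too.
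We use the following two-house form of that assumption.
\begin{quote}
\textbf{Compensable Tenants assumption:}
There is a number $T>\max(R_1,R_2,0)$ such that, whenever no price exceeds $T$, every tenant has a best bundle in which both rooms cost less than $T$.
\end{quote}
If some room costs $T$, then another room in the same house has a negative price. Hence the assumption holds for the following two classes.
A \emph{miserly} tenant has a best bundle that uses a room of non-positive price in each house that has such a room.
A \emph{quasilinear} tenant has an arbitrary value for each bundle, and maximizes value minus price; here it is enough to take $T$ larger than every difference of values.

Let $H(N;m_1,m_2)$ be the largest number of tenants that can be satisfied in every instance with $N$ compensable tenants and houses of sizes $m_1,m_2$.
This function has been studied mainly in the equivalent language of dividing two cakes:
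\begin{enumerate}
\item \citet{cloutier2010} showed that two houses behave differently from one: $H(2;2,2)=1$. They also showed that $H(3;2,2)=H(2;2,3)=2$.
\item \citet{lebert2013} showed that $H(3;5,5)=3$.
\item \citet{nyman2020} showed that $H(2n-1;n,n)=n$. So both houses can be filled, provided that almost half of the applicants may be turned away.
\item \citet{aharoni2022} showed that $H(n;n,n)\geq \lceil n/2\rceil$ and $H(n;2n-1,2n-1)=n$.
\end{enumerate}
The last two bounds are proved by finding a fractional assignment that is balanced on the tenants and on each house, and then rounding it.
\citet{aharoni2022} also show that this rounding cannot do better in either case; for the first, the rounding bound goes back to \citet{furedi1981}.
In the other direction, the counterexamples that we know of show only that one tenant may have to be left out.
So in the most natural case, with $n$ tenants and $n$ rooms in each house, the answer could have been anywhere from about $n/2$ to about $n$.

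Our main result excludes both ends of this range.

\begin{theorem}
\label{thm:main}
Let $a\leq b\leq c$ be the numbers $N,m_1,m_2$ in increasing order. Then
\begin{align*}
\min\left(a,\left\lfloor\frac{b+2c+3}{5}\right\rfloor\right)
\;\leq\; H(N;m_1,m_2)\;\leq\;
\min\left(a,\left\lfloor\frac{a+b+c+1}{4}\right\rfloor\right).
\end{align*}
\end{theorem}

Substituting values gives the following.

\begin{corollary}
\label{cor:main}
For $n$ compensable tenants:
\begin{enumerate}
\item[(a)] $(3n-1)/5\leq H(n;n,n)\leq (3n+1)/4$.
\item[(b)] All $n$ can be satisfied if each house has at least $5n/3-1$ rooms.
\item[(c)] The least total number of rooms that guarantees satisfying all $n$ is $3n-1$. For $n\geq2$ it is attained both by houses of sizes $n,\,2n-1$ and by houses of sizes $n+1,\,2n-2$.
\end{enumerate}
\end{corollary}

For example, three tenants need exactly four rooms per house when the houses have equal sizes. Also, $H(4;4,4)=3$ and $H(6;6,6)=4$.
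The two bounds of Theorem \ref{thm:main} do not coincide in general, and we have not been able to close the gap between them.

The lower bound is proved in Section \ref{sec:positive} and the upper bound in Section \ref{sec:negative}.
Section \ref{sec:quasilinear} shows that losing a constant fraction of the tenants is unavoidable even when they are quasilinear.

\section{Sperner-type Lemmas}
\label{sec:sperner}
For a finite set $V$, let $\Delta(V)$ be the simplex of probability vectors on $V$.
Following \citet{segal2019}, we associate a point $x\in\Delta(\allrooms_t)$ with the prices
\begin{align}
\label{eq:price}
p_j = T-(Tm_t-R_t)\,x_j .
\end{align}
These are exactly the price-vectors of house $t$ in which no price exceeds $T$, and $p_j<T$ if and only if $x_j>0$.

It is convenient to treat the tenants and the two houses symmetrically.
Let $A,B,C$ be disjoint finite sets, called \emph{sides}, and let $X=\Delta(A)\times\Delta(B)\times\Delta(C)$.
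A point $x\in X$ has a coordinate $x_v$ for every element $v$ of every side.
A \emph{KKM cover} of $X$ consists of closed sets $K_e\subseteq X$, one for each triple $e\in A\times B\times C$, such that every $x\in X$ lies in some $K_e$ with $x_v>0$ for all three elements $v$ of $e$.
A \emph{matching at $x$} is a set of pairwise-disjoint triples $e$ with $x\in K_e$.
Note that a KKM cover restricts to a KKM cover on each face of $X$, so we may always discard elements from a side.

Compensable tenants define a KKM cover with sides $\allagents,\allrooms_1,\allrooms_2$.
The set $K_{(i,j,l)}$ consists of the points at whose prices \eqref{eq:price} the bundle $(j,l)$ is best for tenant $i$; it does not depend on the coordinates in $\Delta(\allagents)$.
A matching of size $n$ at any point satisfies $n$ tenants.

We need two lemmas. The first is a standard consequence of Brouwer's theorem; forms of it appear in \citet{peleg1967}, \citet{kaiser1997} and \citet{meunier2019}.

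\begin{lemma}
\label{lem:balance}
For each $v\in A\cup B\cup C$, let $g_v:X\to\mathbb{R}_{\geq0}$ be continuous, with $g_v(x)=0$ whenever $x_v=0$.
Then there is a point $x$ at which $g_u(x)=g_v(x)$ for every two elements $u,v$ of the same side.
\end{lemma}
\begin{proof}
For $v$ in a side $V$, let $d_v=\max_{u\in V}g_u-g_v$, and let $d_V=\sum_{v\in V}d_v$.
The map $x_v\mapsto (x_v+d_v)/(1+d_V)$ sends $X$ continuously to itself, so it has a fixed point. At that point $d_Vx_v=d_v$ for all $v\in V$.
Suppose that $d_V>0$. Then a maximizer $u\in V$ has $g_u>0$ and $d_u=0$. The latter gives $x_u=0$, and hence $g_u=0$, a contradiction.
\end{proof}

A simplex of dimension $D$ carries at most $D+1$ labels.
The second lemma lets two different labelings share this budget.
It is the usual splitting of a simplex into a front face and a back face, as in the Alexander--Whitney map.

\begin{lemma}
\label{lem:split}
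Given a triangulation of a $D$-dimensional polytope, one can assign continuously to each point $x$ two probability vectors $\mu(x),\mu'(x)$ on the vertices of the triangulation, such that both are supported on the smallest simplex containing $x$, and
\[
|\supp\mu(x)|+|\supp\mu'(x)|\leq D+2 .
\]
\end{lemma}
\begin{proof}
Fix an order of all the vertices.
Given $x$, cut $[0,1]$ into consecutive intervals, one for each vertex in this order, whose lengths are the barycentric coordinates of $x$.
Let $\mu$ give each vertex twice the length of the part of its interval in $[0,1/2]$. Define $\mu'$ in the same way from $[1/2,1]$.
At most $D+1$ intervals have positive length, and at most one of them has positive length in both halves.
\end{proof}

\section{Satisfying Three Fifths of the Tenants}
\label{sec:positive}
The lower bound will follow from the next theorem.
Only the case $|A|=n$ is needed for it; the case $|A|=n+1$ is used in Section \ref{sec:extensions}.

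\begin{theorem}
\label{thm:kkm}
Let $0\leq\delta\leq n-1$. Suppose that $|A|\in\{n,n+1\}$, $|B|=n+\delta$, and $|C|=c$, where
\begin{align}
\label{eq:size}
c+\lceil\delta/2\rceil\geq |A|+n-1 .
\end{align}
Then for every KKM cover of $X$ there is a point $x$ such that every $n$-element subset of $A$ is covered by a matching of size $n$ at $x$.
\end{theorem}

To have names for the three sides, we call the elements of $A$ \emph{agents}, those of $B$ \emph{rooms}, and those of $C$ \emph{colors}. In applications, any of them may be the real tenants.

The idea is as follows. If each color appeared in only one triple, then the problem would be bipartite, and Hall's theorem would round a fractional solution without loss.
So instead of balancing the loads of the colors, we balance a penalty for appearing in several triples.
Then either no color is seriously repeated or all colors are, and the latter needs more labels than a simplex can carry.
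For $\delta=0$ this is a symmetric form of the theorem of \citet{nyman2020}.

The main task is to profit from the $\delta$ spare rooms.
They are also penalized for being repeated, but several of them may still want the same color.
We therefore charge all the triples of one color to one ordinary room, which makes them compete for a single place.
This room has to vary continuously with $x$, and the cost of changing it accounts for the factor $1/2$ in \eqref{eq:size}.

\begin{proof}[Proof of Theorem \ref{thm:kkm}]
Split $B$ into a set $B_0$ of $n$ \emph{ordinary} rooms and a set $B_1$ of $\delta$ \emph{spare} rooms.
Call a triple ordinary or spare according to its room.
The dimension of $X$ is $D=|A|+n+\delta+c-3$. Put
\[
\eps=\frac{1}{(n+1)(n+c+2)} .
\]

\paragraph{Step 1: two labelings.}
Fix $0<\eta<1/2$ and a triangulation of $X$ whose simplices have $\ell_1$-diameter at most $\eta$.
Let $h(x)=\sum_{j\in B_0}x_j$.
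For a vertex $y$, define a point $y'$ as follows.
If $h(y)>\eta$, then $y'=y$.
Otherwise, $y'$ is obtained by setting the $B_0$-coordinates to zero and rescaling the $B_1$-coordinates to sum to $1$.
In both cases $\|y-y'\|_1\leq2\eta$.

The \emph{first label} of $y$ is a triple $e$ such that $y'\in K_e$ and the three coordinates of $e$ are positive at $y'$. They are then positive at $y$ too.
If $h(y)>0$, then the \emph{second label} of $y$ is some $j\in B_0$ with $y_j>0$. If $h(y)=0$, then $y$ has no second label.

Take $\mu,\mu'$ from Lemma \ref{lem:split}.
For a triple $e$, let its \emph{weight} $w_e(x)$ be $n$ times the $\mu(x)$-mass of the vertices with first label $e$.
For $j\in B_0$, let $\sigma_j(x)$ be the $\mu'(x)$-mass of the vertices with second label $j$.
These functions are continuous, $\sum_e w_e=n$, and $\sum_j\sigma_j\leq1$. They have three further properties.
\begin{enumerate}
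\item[(i)] If $x_v=0$, then all triples containing $v$ have weight $0$; if also $v\in B_0$, then $\sigma_v=0$.
Indeed, all vertices of the smallest simplex containing $x$ have $y_v=0$.
\item[(ii)] If some ordinary triple has positive weight, then $\sum_j\sigma_j=1$.
Indeed, if a simplex has a vertex with no second label, then all its vertices have $h\leq\eta$, so all their first labels are spare.
\item[(iii)] $|\supp w|+|\supp\sigma|\leq D+2=|A|+n+\delta+c-1$.
\end{enumerate}

\paragraph{Step 2: the functions to be balanced.}
For a color $v$, define:
\begin{itemize}
\item $o_{v,j}$, the total weight of the triples with color $v$ and room $j\in B_0$;
\item $o_v=\sum_{j\in B_0}o_{v,j}$;
\item $s_v$, which is $o_v$ minus the largest weight of an ordinary triple with color $v$;
\item $f_v$, the total weight of the spare triples with color $v$.
\end{itemize}
For a spare room $j$, let $s_j$ be the total weight of the triples with room $j$, minus the largest of these weights.
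Thus $s_v>0$ exactly when at least two ordinary triples of color $v$ have positive weight. Likewise, $s_j>0$ exactly when at least two triples with room $j$ have positive weight.

The spare weight $f_v$ will be charged to the ordinary rooms in the proportions
\[
\alpha_{v,j}=\frac{o_{v,j}+(\eps-o_v)^+\,\sigma_j}{\max(o_v,\eps)}\qquad (j\in B_0),
\]
where $z^+=\max(z,0)$.
If $o_v\geq\eps$, these are the proportions in which $v$ itself uses the ordinary rooms. If $o_v=0$, they are given by $\sigma$.
We always have $\sum_j\alpha_{v,j}\leq1$, with equality when $\sum_j\sigma_j=1$.
Define
\begin{align*}
g_i&=\textstyle\sum_{e\ni i}w_e &&\text{for } i\in A,\\
g_j&=\textstyle\sum_{v\in C}\,(o_{v,j}+f_v\,\alpha_{v,j}) &&\text{for } j\in B_0,\\
g_j&=n\,s_j/\eps &&\text{for } j\in B_1,\\
g_v&=s_v/\eps+(f_v-1)^+ &&\text{for } v\in C.
\end{align*}
These functions are continuous, and by (i) each vanishes when the corresponding coordinate of $x$ does.
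By Lemma \ref{lem:balance}, there is a point $x$ at which they take a common value $\rho$ on $A$, a common value $\beta$ on $B$, and a common value $\gamma$ on $C$.
Fix this point for Steps 3--5.

\paragraph{Step 3: $\beta=1$.}
We have $\rho=n/|A|\leq1$, so every triple has weight at most $1$.
Also,
\begin{align}
\label{eq:beta}
n\beta=\sum_{j\in B_0}g_j\leq\sum_{v\in C}(o_v+f_v)=n .
\end{align}
Hence $s_j\leq\eps/n$ for every spare room $j$.
For each spare room, choose one heaviest triple containing it, and call that triple \emph{leading}.
The spare triples that are not leading have total weight at most $\delta\eps/n<\eps$.
So all the spare triples together weigh less than $\delta+\eps<n$, and some ordinary triple has positive weight.
By (ii), equality holds in \eqref{eq:beta}. Thus $\beta=1$, and $s_j=\eps/n>0$ for every spare room $j$.

\paragraph{Step 4: $\gamma\leq\eps$.}
Suppose that $\gamma>\eps$.
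Let $Q$ be the set of colors with $s_v=0$. Every $v\in Q$ has $f_v>1+\eps$.
So the leading triples of color $v$ weigh more than $1$, and there must be at least two of them.
There are only $\delta$ leading triples, and therefore
\begin{align}
\label{eq:Q}
|Q|\leq\lfloor\delta/2\rfloor .
\end{align}
Let $Q_0\subseteq Q$ be the set of colors in $Q$ with $o_v=0$.
These colors have $\alpha_{v,j}=\sigma_j$, so $\sigma_j\sum_{v\in Q_0}f_v\leq g_j=1$ for every $j\in B_0$.
Summing over $j\in\supp\sigma$ gives $\sum_{v\in Q_0}f_v\leq|\supp\sigma|$.
Each $f_v$ in this sum exceeds $1$, and $\supp\sigma$ is nonempty, so
\[
|\supp\sigma|\geq|Q_0|+1 .
\]
Now count the triples of positive weight.
Each spare room is in at least two spare triples.
Each color outside $Q$ is in at least two ordinary triples, and each color in $Q\setminus Q_0$ is in one.
No triple is counted twice, so
\[
|\supp w|\geq2\delta+2(c-|Q|)+|Q|-|Q_0| .
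\]
Adding the last two inequalities and using (iii), we get
\[
2\delta+2c-|Q|+1\leq|A|+n+\delta+c-1 .
\]
By \eqref{eq:Q}, this implies $c+\lceil\delta/2\rceil\leq|A|+n-2$, contrary to \eqref{eq:size}.

\paragraph{Step 5: rounding.}
By Step 4, every color has $s_v\leq\eps^2$ and $f_v\leq1+\eps$.
Call a color $v$ \emph{anchored} if $o_v\geq\eps$.
For such a color, choose one heaviest ordinary triple of that color, and let $j(v)$ be its room. Then
\begin{align}
\label{eq:anchor}
\alpha_{v,j(v)}\geq1-s_v/o_v\geq1-\eps .
\end{align}
Keep these chosen triples and the leading triples of positive weight, and discard all other triples.
The discarded spare triples weigh less than $\eps$, and the discarded ordinary triples of each color weigh at most $\eps$.
So the total discarded weight is at most $(c+1)\eps$.

Partition the kept triples into groups of two kinds.
\begin{itemize}
\item Each color $v$ that is not anchored has a group, consisting of the kept triples of color $v$. Its weight is at most $f_v\leq1+\eps$.
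\item Each $j\in B_0$ has a group, consisting of the kept triples whose color $v$ is anchored with $j(v)=j$. By \eqref{eq:anchor}, its weight is at most
\[
\sum_{v:\,j(v)=j}(o_{v,j}+f_v)\leq\frac{g_j}{1-\eps}=\frac1{1-\eps}.
\]
\end{itemize}
Thus every group weighs at most $1/(1-\eps)$.
Moreover, triples from different groups share neither a color nor a room.
Indeed, the kept triples of one color lie in one group; the kept triples with an ordinary room $j$ lie in the group of $j$; and a spare room is in at most one kept triple.

Consider any $k$ agents, where $1\leq k\leq n$.
Their total weight is $k\rho\geq k-1+\frac1{n+1}$.
So the number of groups that contain a triple of one of these agents is at least
\[
(1-\eps)\big(k\rho-(c+1)\eps\big)\geq k\rho-(n+c+1)\eps>k-1 .
\]
By Hall's theorem \citep{hall1935}, any $n$ agents can be given kept triples from $n$ different groups.
These triples are pairwise disjoint.

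\paragraph{Step 6: the limit.}
Every triple of positive weight is the first label of a vertex within distance $\eta$ of $x$. So its set $K_e$ comes within distance $3\eta$ of $x$.
Let $\eta\to0$ along a subsequence on which $x$ converges and the matchings found in Step 5 do not change.
The sets $K_e$ are closed, so these are matchings at the limit point.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $n=\min(a,\lfloor(b+2c+3)/5\rfloor)$.
Take the KKM cover defined by the tenants, and let $A,B,C$ be its sides of sizes $a,b,c$. Discard elements of $A$ until $|A|=n$.

If $c\geq2n-1$, discard elements of $B$ until $|B|=n$, and apply Theorem \ref{thm:kkm} with $\delta=0$.
Otherwise, let $\delta=b-n$, so that $0\leq\delta\leq c-n\leq n-2$.
The inequality $b+2c\geq5n-3$ says that $c+\delta/2\geq2n-3/2$.
Hence the integer $c+\lceil\delta/2\rceil$ is at least $2n-1$, and Theorem \ref{thm:kkm} applies again.
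\end{proof}

\section{Losing a Quarter of the Tenants}
\label{sec:negative}
Clearly $H(N;m_1,m_2)\leq\min(N,m_1,m_2)$.
So the upper bound in Theorem \ref{thm:main} follows from the next theorem, applied with $k=\lfloor(N+m_1+m_2+1)/4\rfloor$.

\begin{theorem}
\label{thm:negative}
If $N+m_1+m_2\leq4k+2$, then there is an instance with $N$ compensable tenants, and houses of sizes $m_1,m_2$, in which no $k+1$ tenants can be satisfied.
\end{theorem}

The building block is the obstruction behind the example of \citet{cloutier2010}.
With two rooms per house, one tenant wants a bundle of even parity and another wants a bundle of odd parity, so their bundles always intersect.
We place $k$ such blocks side by side, as one does with families of multiple intervals \citep{gyarfas1970}.
The difficulty is that changing the prices can destroy a block, and its tenants must then move continuously to other blocks.
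For this we use the following fact.

\begin{lemma}[\citet{barany1981}]
\label{lem:bss}
Let $M\geq N\geq1$. The space of $N$-tuples of probability vectors on an $M$-element set, with pairwise-disjoint supports, is $(M-N-1)$-connected. Here $(-1)$-connected means nonempty.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
Let $D=m_1+m_2-2$, so that $N+D\leq4k$.
We first define the best bundles at each point of $\Delta(\allrooms_1)\times\Delta(\allrooms_2)$.

\paragraph{Step 1: stations and rules.}
Number the rooms of each house consecutively.
Represent each house by a copy of the interval $[0,2k-1]$, cut into consecutive pieces of lengths $(2k-1)x_j$, one for each room $j$.
Counted with multiplicity, there are $D$ cuts in the two houses together.
For $g\in\{1,\ldots,k\}$, \emph{station $g$} is the closed interval $[2g-2,2g-1]$ in both copies.
Let $\lambda_{g,j}$ be the length of the part of piece $j$ that lies in station $g$.

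There are $2k$ \emph{rules} $(g,\pi)$, where $g$ is a station and $\pi\in\{0,1\}$.
Rule $(g,\pi)$ gives the bundle $(j,l)$ the score $2\lambda_{g,j}\lambda_{g,l}$ if $j+l\equiv\pi\pmod2$, and the score $\lambda_{g,j}\lambda_{g,l}$ otherwise.
It \emph{selects} the bundles of maximum score.
This maximum is positive, so both pieces of a selected bundle have positive length in station $g$.
The set of points at which a given rule selects a given bundle is closed.

A station is \emph{free} if it contains no cut in at least one of the houses.
It is \emph{critical} if it contains exactly one cut in each house. Otherwise it is \emph{crowded}, and then it contains at least three cuts. We claim that:
\begin{enumerate}
\item[(i)] if $g$ is free, then all bundles selected by $(g,0)$ or $(g,1)$ share a room;
\item[(ii)] if $g$ is critical, then every bundle selected by $(g,0)$ intersects every bundle selected by $(g,1)$.
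\end{enumerate}
For (i), note that in one of the houses a single piece covers the station.

For (ii), suppose that the two rules select disjoint bundles, one each.
In each house only two consecutive pieces meet the station, so the two bundles have the same parity $\pi$.
Let $(j,l)$ be the bundle selected by $(g,\pi)$, and $(j',l')$ the one selected by $(g,1-\pi)$.
The latter rule doubles the scores of $(j,l')$ and $(j',l)$, and still selects $(j',l')$.
Hence $\lambda_{g,j'}\geq2\lambda_{g,j}$ and $\lambda_{g,l'}\geq2\lambda_{g,l}$.
But then $(g,\pi)$ gives $(j',l')$ a higher score than $(j,l)$, a contradiction.

\paragraph{Step 2: safe plans.}
A \emph{plan} gives each tenant a probability vector on the $2k$ rules.
A tenant \emph{uses} the rules in the support of this vector.
A plan is \emph{safe} if no rule of a critical station is used by two tenants, and at most one tenant uses the rules of each crowded station.
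By (i) and (ii), in a safe plan two different tenants never get disjoint bundles from rules of the same station.

Let $\phi:[0,2k-1]\to[1,k]$ map station $g$ to the integer $g$, and be linear between stations.
Applying $\phi$ to the positions of the $D$ cuts gives a continuous map
\[
\Phi:\Delta(\allrooms_1)\times\Delta(\allrooms_2)\to Y=[1,k]^D .
\]
Subdivide $Y$ into unit cubes and their faces, which we call \emph{cells}.
In the relative interior of a cell $\tau$, exactly $D-\dim\tau$ coordinates are integers, and they are constant.
Regard a coordinate that equals $g$ as a cut in station $g$, in the house to which that coordinate belongs.
In this way $\tau$ determines which stations are free, critical and crowded. This agrees with Step 1 at all points that $\Phi$ maps into the relative interior of $\tau$.

Let $W(\tau)$ be the space of plans that are safe for $\tau$.
Passing to a face of $\tau$ only adds cuts to stations, which makes safety more demanding. So
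\begin{align}
\label{eq:mono}
W(\tau')\subseteq W(\tau)\quad\text{whenever $\tau'$ is a face of $\tau$.}
\end{align}

\paragraph{Step 3: $W(\tau)$ is $(\dim\tau-1)$-connected.}
Suppose first that some station $g$ is free.
Move all tenants linearly to the rule $(g,0)$. This keeps every safe plan safe, so $W(\tau)$ is contractible.

Suppose now that no station is free.
At each crowded station $g$, move all probability linearly from $(g,1)$ to $(g,0)$.
This is a deformation retraction of $W(\tau)$ onto the space in Lemma \ref{lem:bss}, with
\[
M=2\cdot(\text{number of critical stations})+(\text{number of crowded stations}).
\]
Let $z_g$ be the number of cuts in station $g$. It equals $2$ for a critical station and is at least $3$ for a crowded one. Therefore
\[
M\geq\sum_{g=1}^k(4-z_g)=4k-(D-\dim\tau)\geq N+\dim\tau ,
\]
and Lemma \ref{lem:bss} gives the claim.

\paragraph{Step 4: the tenants.}
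We construct a continuous map $F$ from $Y$ to the space of plans, with $F(\tau)\subseteq W(\tau)$ for every cell $\tau$, by induction on the dimension of the cells.
At a vertex $\tau$, choose any plan in the nonempty set $W(\tau)$.
For a cell of positive dimension, \eqref{eq:mono} shows that $F$ maps its boundary sphere into $W(\tau)$. By Step 3, $F$ extends to the whole cell within $W(\tau)$.

At a point $x$, the best bundles of tenant $i$ are those selected by some rule to which the plan $F(\Phi(x))$ gives probability at least $1/(2k)$ for this tenant.
There is always such a rule, and each bundle is best on a closed set.
The plan is safe at $x$, so tenants with pairwise-disjoint best bundles must get them from different stations.
Hence there are at most $k$ such tenants.

Finally, fix any $T>\max(R_1,R_2,0)$.
Given arbitrary prices $p$ in house $t$, put
\[
x_j=\frac{(T-p_j)^+}{\sum_{l\in\allrooms_t}(T-p_l)^+}.
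\]
The denominator is at least $Tm_t-R_t>0$, so this defines continuous demand at all price-vectors.
Every room $j$ in a best bundle has $x_j>0$, that is, $p_j<T$. So the tenants are compensable, and at no price-vector can $k+1$ of them be satisfied.
\end{proof}

\section{Quasilinear Tenants}
\label{sec:quasilinear}
The lower bound of Theorem \ref{thm:main} applies in particular to quasilinear tenants.
The tenants of Section \ref{sec:negative}, however, need not be quasilinear: how they compare two bundles may depend on the prices of other rooms.
One might suspect that a linear loss requires such preferences. It does not, although we obtain a weaker constant without them.

\begin{theorem}
\label{thm:quasilinear}
For every $n$, there is an instance with $n$ rooms per house and $n$ quasilinear tenants, with values in $\{0,1\}$, in which at most $(5n+1)/6$ tenants can be satisfied.
\end{theorem}
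\begin{proof}
Form $\lfloor n/2\rfloor$ disjoint blocks. Each block has two tenants and two rooms in each house, with each of these three pairs numbered $0,1$.
Tenant $\pi$ of a block has value $1$ for a bundle $(j,l)$ of that block if $j+l\equiv\pi\pmod2$. All other values are $0$.
So each block has four tenant--bundle triples of value $1$. Any two of them intersect, and each of the six elements of the block is in exactly two of them.

Suppose that $s$ tenants are satisfied at prices $p$, where $3(n-s)<\lfloor n/2\rfloor$.
There are $n-s$ other tenants and $2(n-s)$ vacant rooms. So some block is \emph{intact}: both its tenants are satisfied and all four of its rooms are occupied.

Let $v_i(j,l)$ be the value of tenant $i$ for the bundle $(j,l)$, and let $u_i$ be this tenant's maximum utility at the prices $p$. Then
\begin{align}
\label{eq:dual}
u_i+p_j+p_l\geq v_i(j,l)
\end{align}
for every triple, with equality for the $s$ assigned triples.
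Let $U$ be the sum of the utilities of the satisfied tenants and the prices of the occupied rooms.
Summing the equalities shows that $U$ is the number of assigned triples of value $1$. At most one of these is in the intact block.

Now cover the satisfied tenants and the occupied rooms in a different way.
Give weight $1$ to the assigned triples of value $1$ outside the intact block, and weight $1/2$ to the four triples of value $1$ inside it.
The uncovered elements include equally many tenants, rooms of house 1 and rooms of house 2. Partition them arbitrarily into triples of weight $1$.
Each satisfied tenant and each occupied room now has total weight $1$, and the total weighted value is at least $(U-1)+2$.
Summing \eqref{eq:dual} with these weights gives $U\geq U+1$, a contradiction.

Hence $3(n-s)\geq(n-1)/2$, which is the claim.
\end{proof}

\section{Extensions}
\label{sec:extensions}
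In rental harmony with an \emph{extra agent} \citep{meunier2019,segal2019}, the prices must be fixed before it is known which of $n+1$ tenants will leave.
Theorem \ref{thm:kkm} gives a two-house version.

\begin{theorem}
\label{thm:extra}
Suppose there are $n+1$ compensable tenants, $n\leq m_1\leq m_2$, and $m_1+2m_2\geq5n-1$.
Then there is a price-vector at which, whichever tenant leaves, the other $n$ can be given pairwise-disjoint best bundles.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:kkm} with $A=\allagents$, $B\subseteq\allrooms_1$ and $C=\allrooms_2$.
If $m_2\geq2n$, take $\delta=0$.
Otherwise, take $\delta=m_1-n\leq n-1$. Then $m_2+\delta/2\geq2n-1/2$, so $m_2+\lceil\delta/2\rceil\geq2n$, which is \eqref{eq:size}.
\end{proof}

\begin{remark*}
The proofs of Theorem \ref{thm:main} use prices only through the points $x$.
If $x_j$ is read as the length of a piece, they prove the same two bounds for dividing two cakes into $m_1$ and $m_2$ connected pieces, among $N$ players who have closed preference sets and always have a favorite pair of nonempty pieces.
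This is the setting of \citet{cloutier2010} and \citet{aharoni2022}.
\end{remark*}

\section{Future Work}
We conjecture that the upper bound in Theorem \ref{thm:main} is the true value of $H$.
The smallest undecided case is whether $H(5;5,5)$ is $3$ or $4$. For satisfying everybody with houses of equal size, it is whether $H(5;7,7)$ is $4$ or $5$.
In our proof, the loss comes from the colors counted in \eqref{eq:Q}. Replacing $\lceil\delta/2\rceil$ by $\delta$ in \eqref{eq:size} would show that $n$ tenants can all be satisfied exactly when $m_1,m_2\geq n$ and $m_1+m_2\geq3n-1$.

For quasilinear tenants, the fraction that can be guaranteed with $n$ tenants and $n$ rooms per house is asymptotically between $3/5$ and $5/6$.
Is it larger than for compensable tenants?
And can prices that satisfy three fifths of the quasilinear tenants be computed in polynomial time?

\end{document}
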